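# Smooth fluctuations in synapses with metaplasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a binary synapse without hidden states is driven by white noise, its polarisation is distributed as a Bernoulli convolution, which can be singular. We ask what becomes of this distribution in the two infinitely deep metaplastic models of Mehta and Luck. The noise is unbiased, the flipping and descent rates are non-zero, and the static and dynamical lengths $\xi_{\rm s},\xi_{\rm d}$ are finite and non-zero. For all such parameters, we prove that the stationary polarisation of both models has an infinitely differentiable density. For Model I, which contains the infinitely deep cascade of Fusi *et al*, the Gevrey index of this density is exactly the forgetting exponent $\theta=1+\xi_{\rm d}/\xi_{\rm s}$, and the probability of coming within $\Delta$ of full polarisation is $\exp(-\Delta^{-\xi_{\rm s}/\xi_{\rm d}+o(1)})$. For Model II we show only that the index is at least $\theta$.

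## 1. Introduction

A synapse that is never left alone carries a superposition of everything it has not yet forgotten. The shape of its spontaneous fluctuations should therefore say something about the way it forgets.

The cascade model of Fusi, Drew and Abbott [1] achieves slow forgetting through a hierarchy of hidden states. Mehta and Luck [2] analysed two infinitely deep models of this kind and identified a common forgetting exponent $\theta$ (see also the review [3]). They also simulated the fluctuations of the polarisation $D$ under white noise and measured their variance. The full distribution of $D$ does not appear to have been considered.

There is reason to expect it to be irregular. As noted in section 6 of [2], in the limit where only the top level is occupied the dynamics reduce to
$$D(t+1)=(1-\beta)D(t)+\beta\varepsilon(t+1),\qquad \varepsilon(t)=\pm1 .$$
The stationary law of this recursion is a Bernoulli convolution. It lives on a Cantor set for $1/2<\beta<1$. It is absolutely continuous for almost every $\beta<1/2$ [4], but singular when $1/(1-\beta)$ is a Pisot number in $(1,2)$ [5]. Multifractal weight distributions are also known in other forgetful memories [6].

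We show that an infinite hierarchy of hidden levels removes these irregularities, however rarely it is entered. In Model I, the growth of the derivatives of the density even determines the forgetting exponent.

The linear caricature $\sum_k k^{-\theta}\varepsilon(-k)$ suggests why. At frequency $\omega$, about $\omega^{1/\theta}$ factors of its characteristic function $\prod_k\cos(\omega k^{-\theta})$ stay away from 1 in modulus. This mechanism is classical for sums of independent terms [7, 8]. The polarisation, however, is a non-linear function of the input. Moreover, to reach the exact exponent we can discard only input histories of length $t$ whose total probability is at most $\exp(-t^{1-o(1)})$. The remaining histories may contain very long runs, which load the deep levels and alter the effect of every later pulse. In Model I we therefore exchange two finite words which the deep levels can hardly distinguish, instead of flipping single pulses.

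Section 2 defines the models and states the results, and section 3 sets up the formalism. Section 4 deals with the mean response to a local change of the signal, and section 5 with forgetting along a single signal. The theorems are proved in section 6 and discussed in section 7. Appendix A proves two general estimates, and Appendix B constructs the two words.

## 2. The models and the results

The states are $x=(\pm,n)$ with $n\ge0$. Put
$$q={\rm e}^{-1/\xi_{\rm d}},\qquad \theta=1+\xi_{\rm d}/\xi_{\rm s},\qquad \sigma(\pm,n)=\pm1,\qquad \tau(\pm,n)=q^{-n}.$$
Under a potentiating pulse, $\varepsilon=+1$, the following moves are possible.

- The state $(+,n)$ descends to $(+,n+1)$ with probability $\gamma_n=\gamma q^n$.
- The state $(-,n)$, $n\ge1$, climbs to $(-,n-1)$ with probability $\alpha_n=\alpha q^{n-1}$.
- The state $(-,n)$ flips with probability $\beta_n=\beta q^n$. It goes to $(+,0)$ in Model I and to $(+,n)$ in Model II.

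Otherwise the state is unchanged. Call this transition matrix $M_+$. Its mirror image $M_-$ describes a depressing pulse. Set $P=\frac12(M_++M_-)$ and $B=\frac12(M_+-M_-)$, and define
$$\chi(r)=\gamma(q^{-r}-1)+\frac{\alpha}{q}(q^r-1)-\begin{cases}\beta&\text{(Model I)},\\0&\text{(Model II)}.\end{cases}$$
We assume throughout that
$$0<\xi_{\rm s},\xi_{\rm d}<\infty,\quad 0<\beta,\gamma\le1,\quad \alpha\ge0,\quad\alpha+\beta q\le1,\quad \chi(\theta)=0. \tag{2.1}$$
The last condition is the relation between rates and lengths in section 4 of [2]. It says that the default state
$$\pi=\tfrac12(1-q^{\theta-1})\,\tau^{1-\theta}$$
satisfies $\pi P=\pi$. Model I with $\alpha=0$ is the infinitely deep form of the cascade of [1].

Let $\varepsilon(s)$, $s\in\mathbb Z$, be independent unbiased signs, and let
$$U(s,s')=M_{\varepsilon(s+1)}\cdots M_{\varepsilon(s')}.$$
Each entry of $\pi U(-T,s)$ is a bounded martingale in $T$. The limit $p(s)$ has mean $\pi$, so it is almost surely a probability vector and the convergence holds in $\ell^1$. This is the fluctuating stationary state. Our object is its polarisation
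$$D=p(0)\sigma\in[-1,1].$$

A function $\rho$ on $\mathbb R$ belongs to the Gevrey class $G^\kappa$ if $\sup|\rho^{(k)}|\le C^{k+1}(k!)^\kappa$ for some $C$ and all $k$. Its *Gevrey index* is the infimum of such $\kappa$.

**Theorem 1 (Model I).** *Assume (2.1). For every $\kappa>\theta$ and all sufficiently large $|\omega|$,*
$$|\mathbb E\,{\rm e}^{{\rm i}\omega D}|\le\exp(-|\omega|^{1/\kappa}). \tag{2.2}$$
*The law of $D$ has a $C^\infty$ density on $\mathbb R$ whose Gevrey index is exactly $\theta$. Moreover,*
$$\lim_{\Delta\to0}\frac{\ln\bigl(-\ln\mathbb P(D\ge1-\Delta)\bigr)}{\ln(1/\Delta)}=\frac1{\theta-1}=\frac{\xi_{\rm s}}{\xi_{\rm d}}. \tag{2.3}$$

**Theorem 2 (Model II).** *Assume (2.1). The law of $D$ has a $C^\infty$ density on $\mathbb R$. This density belongs to no class $G^\kappa$ with $\kappa<\theta$.*

## 3. Formalism

### 3.1. Norms and elementary bounds

Measures act on the left of matrices, and functions on the right. We write $\|\nu\|$ for the $\ell^1$ norm of a measure, $\|f\|$ for the supremum norm of a function, and $\|Q\|=\sup_x\|\delta_xQ\|$ for a matrix. The oscillation of $f$ on $\{\tau\le R\}$ is ${\rm osc}_Rf$. For a fixed $a\in(1,\theta)$ let
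$$\|\nu\|_\ell=\sum_x|\nu(x)|\,(\ell+\tau(x))^a .$$
Note that $\pi\tau^{a-1}<\infty$. The letters $c,C$ denote positive constants which may change from line to line.

It is convenient to allow the letter $0$, with $M_0=P$, so that $M_e=P+eB$. For a word $w$ of length $j$, let $M_w$ be the product of its matrices from left to right. Then
$$M_w(x,x)\ge1-\frac{Cj}{\tau(x)},\qquad M_w\tau^r\le C_r(\tau+j)^r\ \ (r>0),\qquad \|\nu M_w\|_\ell\le C\|\nu\|_{\ell+j}. \tag{3.1}$$
The first bound holds because a move from $x$ has probability at most $C/\tau(x)$. For $r\ge1$ we have $M_e\tau^r\le\tau^r+C\tau^{r-1}$, so by Jensen's inequality the $L^r$ norm of $\tau$ grows by at most a constant per step. This gives the second bound, also for $r<1$ by Jensen, and hence the third.

Treating separately the states with $\tau>\sqrt{jR}$, which rarely move, and the others, which rarely end outside $\{\tau\le R\}$, we obtain
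$$\|M_wf-f\|\le{\rm osc}_Rf+C\|f\|\sqrt{j/R}\qquad(j\le R). \tag{3.2}$$

### 3.2. Relaxation and averaging

The next two lemmas hold for both models and are proved in Appendix A.

**Lemma 1.** *If $\nu$ has zero total mass, then for all $k\ge0$,*
$$\|\nu P^k\|_k\le\mathbb E\|\nu U(0,k)\|_k\le C\|\nu\|_0 .$$

Row $x$ of $B$, or of $P-I$, has zero sum, norm at most $C/\tau(x)$, and support in $\{\tau\le\tau(x)/q\}$. For $\|f\|\le1$ and $k\ge1$, Lemma 1 therefore gives
$${\rm osc}_RP^kf\le C(R/k)^a,\qquad |BP^kf|+|(P-I)P^kf|\le\frac Ck\min(1,\tau/k)^{a-1}. \tag{3.3}$$
Splitting $P^k$ into two halves and using both bounds, we get
$${\rm osc}_R(P-I)P^kf\le CR^ak^{-a-1}. \tag{3.4}$$
Since $p(-T)$ has mean $\pi$ and is independent of $U(-T,0)$, Lemma 1 also gives
$$\mathbb E|D-\pi U(-T,0)\sigma|\le C\sum_x\pi(x)\min(1,\tau(x)/T)^a\le CT^{1-a}. \tag{3.5}$$

**Lemma 2.** *Let $w$ have length $\ell$, let $\Sigma_k$ be the sum of its last $k$ letters, and let*
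$$b_i=2^{-i}\max\{|\Sigma_k|:k\le\min(\ell,2^{i+1})\}.$$
*Then, with $c_0=\min(\theta-1,1)/8$,*
$$\|M_w-P^\ell\|\le C\sum_{i\ge0,\ 2^i\le\ell}b_i^{c_0}.$$

### 3.3. Scales

All our scales are determined by one large integer $H$. Fix integers $A>13\theta+30$ and $A'>A+1$. Put $c_1=c_0/50$ and
$$K=H^{c_1/(2\theta+10)},\quad S=2H^{\lceil7\theta\rceil+14},\quad t=H^A,\quad T=H^{A'},\quad n_1=\frac{tH^{-2\theta-4}}{S}.$$
In particular $K^5\le H^{1/2}$. Then fix $a$ so close to $\theta$ that
$$t^{\theta-a}\le\min\bigl(K,K^{(a-1)/2}\bigr). \tag{3.6}$$
This choice depends on $A$, but not on $A'$ or $H$. From now on, constants may depend on the model and on $A,A',a$, but not on $H$, which is always taken sufficiently large.

## 4. Response to a local change of the signal

We identify a function $\psi$ which is odd under the mirror symmetry with the sequence $\psi(n)=\psi(+,n)$. With the convention $\psi(-1)=\psi(0)$,
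$$2\tau(P-I)\psi(n)=\gamma[\psi(n+1)-\psi(n)]+\frac\alpha q[\psi(n-1)-\psi(n)]-\begin{cases}\beta[\psi(n)+\psi(0)]&\text{(I)},\\2\beta\psi(n)&\text{(II)}.\end{cases} \tag{4.1}$$

### 4.1. The exchanged words

Our local change consists in exchanging two words $w,w'$ of the same fixed length $m$. Its effect is described by the matrix
$$Z=\tfrac12(M_w-M_{w'}).$$

• **Model I.** Equation (4.1) provides an odd solution of $Ph=h$. If $\alpha=0$, it is $h(n)=\tau^\theta-\frac12$. If $\alpha>0$, the convex function $\chi$ has a second zero $\theta'<0$, and
$$h(n)=\tau^\theta+b\,\tau^{\theta'}-\frac{1+b}2,\qquad b=\frac{1-q^\theta}{q^{\theta'}-1}>0 .$$
In both cases $h(0)>0$. The following lemma is proved in Appendix B.

**Lemma 3.** *In Model I there are two words $w,w'$ in the letters $\pm$, with the same length and the same last letter, such that*
$$\sum_y|Z(x,y)|\,\tau(y)^{\theta+1}\le\frac C{\tau(x)}\quad\text{for all }x,\qquad\text{and}\qquad\pi Zh\ne0. \tag{4.2}$$

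We call $\{w,w'\}$ and its mirror image the *admissible pairs*. They are disjoint, and both satisfy (4.2).

• **Model II.** The only admissible pair is $\{+,-\}$, so that $m=1$ and $Z=B$.

In both models the rows of $Z$ have zero sum, and
$$\|\nu Z\|_0\le C\sum_x|\nu(x)|\tau(x)^{a-1}\le\frac{C\|\nu\|_\ell}{\ell+1}. \tag{4.3}$$

### 4.2. A lower bound on the mean response

**Lemma 4.** *Let $v=M_z\sigma$, where $z$ is any word of length at most $t/H$. There is an interval $\mathcal I\subset[2t,3Kt]$ of length $t/K^3$ such that, for every integer $\ell\in\mathcal I$, some admissible pair satisfies*
$$|\pi ZP^\ell v|\ge K^{-2}t^{-\theta}.$$

*Proof.*

• **Model I.** Order the states as $\cdots<(-,1)<(-,0)<(+,0)<(+,1)<\cdots$. The matrix $M_+$ preserves non-decreasing functions. This is clear along the $+$ column and between $(-,0)$ and $(+,0)$. Along the $-$ column it follows from
$$M_+f(-,n+1)\le(1-\beta_n)f(-,n)+\beta_nf(+,0)\le M_+f(-,n).$$
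By symmetry $M_-$ does so too. Hence the odd part $\psi_\ell$ of $P^\ell v$ satisfies $\psi_\ell(n)\ge0$. By (3.1), $\psi_{2t}(n)\ge\frac12$ when $\tau\ge Ct$.

Let $\Phi_\ell=\sum_n\pi(+,n)\psi_\ell(n)$. Then $\Phi_{2t}\ge ct^{1-\theta}$, and $\Phi_\ell\to0$ by (3.3). On the $+$ column, the actions of $P$ on the odd and on the even extension of a sequence $\psi$ differ by $-\beta_n\psi(0)$. Stationarity of $\pi$ therefore gives
$$\Phi_\ell-\Phi_{\ell+1}=\psi_\ell(0)\sum_n\beta_n\pi(+,n).$$
Thus $\sum_{\ell\ge2t}\psi_\ell(0)\ge ct^{1-\theta}$. By (3.3) and (3.6), the terms with $\ell>2Kt$ contribute $O((Kt)^{1-a})=o(t^{1-\theta})$. So some $\ell_0\in[2t,2Kt]$ has $\psi_{\ell_0}(0)\ge ct^{-\theta}/K$.

Take $\mathcal I=[\ell_0,\ell_0+t/K^3]$. By (3.4), $\psi_\ell(0)$ varies by at most $Ct^{-a}K^{-3}\le Ct^{-\theta}K^{-2}$ on $\mathcal I$. The lower bound therefore holds throughout $\mathcal I$, with a smaller $c$.

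For $\ell\in\mathcal I$ put $\zeta=\psi_\ell-\psi_\ell(0)h/h(0)$. Then $\zeta(-1)=\zeta(0)=0$. By (3.4), $\zeta$ obeys the constant-coefficient recursion (4.1) with left-hand side $O((\tau/t)^{a+1})$. The homogeneous solutions are $O(\tau^\theta)$, and $\theta<a+1$ by (3.6). Variation of constants gives $\zeta=O((\tau/t)^{a+1})$. By (4.2),
$$|\pi Z\psi_\ell|\ge ct^{-\theta}/K-Ct^{-a-1}\ge K^{-2}t^{-\theta}.$$
Finally, $2\pi Z\psi_\ell$ is the difference between the values of $\pi ZP^\ell v$ for the pair and for its mirror image. One of these two values is therefore large enough.

• **Model II.** We show that $\pi BP^\ell v\ge ct^{-\theta}$ for all $\ell\in[2t,3t]$. The measure $\pi B=\pi M_+-\pi$ is odd, and
$$\pi B(+,n)=\pi(+,n)\Bigl[\frac{\beta+\gamma(q^{-\theta}-1)}{\tau}-\gamma q^{-\theta}\delta_{n0}\Bigr].$$
Also $(I-P)\sigma=\beta\sigma/\tau$. Write $\psi_\ell=P^\ell\sigma$, and let $\langle\cdot,\cdot\rangle$ be the scalar product of $L^2(\pi)$. There are thus constants $C_1,C_2>0$ with
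$$\pi BP^\ell\sigma=C_1\langle(I-P)\sigma,\psi_\ell\rangle-C_2\psi_\ell(0). \tag{4.4}$$

In this model $P$ is reversible. For $\ell=2k$, the scalar product in (4.4) is the Dirichlet form of $\psi_k$. Keeping only the flips, it is at least $\sum_x\pi(x)\beta\psi_k(x)^2/\tau(x)$. This is at least $ct^{-\theta}$, since $|\psi_k|\ge\frac12$ for $\tau\ge Ct$.

To bound $\psi_\ell(0)$, let $\mathcal L=2\tau(I-P)$, acting on odd functions. By (4.1), $\mathcal L$ equals $2\beta$ minus a bounded Markov generator. It obeys the maximum principle and has a bounded inverse on bounded sequences. Choose $r\in(\theta,a+1)$ with $\chi(r)<2\beta$. Since $\mathcal L\tau^r=(2\beta-\chi(r))\tau^r$ for $n\ge1$, we have $\mathcal L(\tau^r+C)\ge c\tau^r$ for all $n$ when $C$ is large. By (3.4),
$$|\mathcal L\psi_\ell|\le C\min(1,\tau/\ell)^{a+1}\le C(\tau/\ell)^r .$$
Comparison gives $|\psi_\ell(0)|\le C\ell^{-r}=o(t^{-\theta})$. Hence (4.4) is at least $ct^{-\theta}$ for even $\ell$.

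By Lemma 1 and (3.3), every bounded $g$ satisfies
$$|\pi BP^\ell(I-P)g|\le\|\pi BP^{\lceil\ell/2\rceil}\|\,\|(I-P)P^{\lfloor\ell/2\rfloor}g\|\le Ct^{-a-1}\|g\|. \tag{4.5}$$
Taking $g=\sigma$ extends the lower bound to odd $\ell$. The odd part of $v-\sigma$ is $O(t/(H\tau))$ by (3.1). Inverting $\mathcal L$, we can write it as $(I-P)g$ with $\|g\|\le Ct/H$. By (4.5) it contributes $O(t^{-a}/H)=o(t^{-\theta})$. ∎

## 5. Forgetting along a single input signal

### 5.1. Gates

Put $G=\lfloor H^{0.9}\rfloor$ and $\Gamma_u=U(u,u+G)$. We call the interval $(u,u+G]$ *mixing* if
$$\|(\delta_x-\delta_y)\Gamma_u\|\le H^{-0.1}\quad\text{whenever }\tau(x),\tau(y)\le H^{0.7}.$$
For $-T\le s\le u\le-G$, we call $u$ a *gate for $s$* if $(u,u+G]$ is mixing and
$$|\varepsilon(u-k+1)+\cdots+\varepsilon(u)|\le10H^{-0.4}(k+H)\qquad(1\le k\le u-s). \tag{5.1}$$
A gate for $s$ is also a gate for every time between $s$ and $u$. Seen through a gate, the true evolution is close to the averaged one:
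$$\|[U(s,u)-P^{u-s}]\Gamma_u\|\le H^{-c_1}. \tag{5.2}$$

To prove this, replace by zeros the last $\min(u-s,\lfloor H^{0.65}\rfloor)$ letters of the interval $(s,u]$. By (3.2) with $R=H^{0.7}$, this changes $U(s,u)\Gamma_u$ by $O(H^{-0.025})$. The new word satisfies $|\Sigma_k|\le CH^{-0.05}k$ for all $k$. By Lemma 2, its matrix is within $CH^{-0.05c_0}\ln H$ of $P^{u-s}$. Both errors are $o(H^{-c_1})$.

We call $s\in[-T,0]$ *good* if, for every real $\ell\in[100H,-s]$, it has a gate in $[s+\ell/2,\,s+\ell-G]$. This property depends only on the letters after $s$.

**Lemma 5.** *Let $s$ be good and let $\nu$ have zero mass. If $u\ge s+50H$ is a gate for $s$, then*
$$\|\nu[U(s,u)-P^{u-s}]\Gamma_u\|_{u-s}\le CK^{-5}\|\nu\|_H. \tag{5.3}$$
*Furthermore, for all $0\le\ell\le-s$,*
$$\|\nu U(s,s+\ell)\|_\ell\le C\|\nu\|_H\le CH^\theta\|\nu\|_0. \tag{5.4}$$

*Proof.* Work backwards from $u$. As long as the current gate is at distance $d>KH$ from $s$, use goodness with $\ell=d/\sqrt K$ to choose an earlier one. This produces gates $u_1<\cdots<u_j=u$, with $j$ bounded independently of $H$. Put $u_0=s$, $d_0=H$, and $d_i=u_i-s$ for $i\ge1$. Then $d_i\le Kd_{i-1}$ for $i\ge1$, and $d_{i-1}+G\le d_i/2$ for $i\ge2$.

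Let $E=[U(s',u_i)-P^{u_i-s'}]\Gamma_{u_i}$, where $s\le s'\le u_i$. The Cauchy–Schwarz inequality, (5.2), and (3.1) with $r=2a$ give
$$\|\delta_xE\|_{d_i}\le CH^{-c_1/2}(d_i+\tau(x))^a\le CK^{-5}(d_{i-1}+\tau(x))^a. \tag{5.5}$$
For $i\ge2$ let $Q_i=U(u_{i-1}+G,u_i)\Gamma_{u_i}$. It is the sum of such an $E$ and of $P^k\Gamma_{u_i}$ with $d_i/2\le k\le d_i$. By Lemma 1, $Q_i$ is therefore bounded from $\|\cdot\|_{d_{i-1}}$ to $\|\cdot\|_{d_i}$ on measures of zero mass. Now
$$[U(s,u)-P^{u-s}]\Gamma_u=\sum_{i=1}^jP^{u_{i-1}-s}\,[U(u_{i-1},u_i)-P^{u_i-u_{i-1}}]\Gamma_{u_i}\,Q_{i+1}\cdots Q_j .$$
Since $\|\nu P^{u_{i-1}-s}\|_{d_{i-1}}\le C\|\nu\|_H$, the bound (5.5) gives (5.3).

For $\ell<100H$, (5.4) follows from (3.1). Otherwise, take a gate in $[s+\ell/2,s+\ell-G]$ and combine (5.3), Lemma 1 and (3.1). ∎

### 5.2. Most times are good

The *sites* are the multiples $s$ of $S$ in $[-4Kt,-t]$. There are at most $Ht/S$ of them. The *slot* of $s$ is the interval $(s-m,s]$.

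In Model II, from here until the end of section 6.2, we start the synapse at time $-T$. That is, $p(s)$ stands for $\pi U(-T,s)$, and $D$ for the corresponding polarisation. The error is controlled by (3.5).

To each site and admissible pair we attach the local quantities
$$p_s=\pi U(s-S/2,s-m),\qquad V_s=U(s,s+H),$$
$$N_s=\begin{cases}\sum_x\|\delta_xZV_s\|_H&\text{(Model I)},\\1+\|p_sZV_s\|_H&\text{(Model II)}.\end{cases}$$
Thus $\|p_sZV_s\|_H\le N_s$. Lemma 1, together with (4.2) or (4.3), gives $\mathbb EN_s\le C$.

**Lemma 6.** *There exist an event $\Omega$, a set of* usable *sites and a time $u_*\in[-t/H,0]$, all determined by the letters outside the slots of the sites, such that the following hold on $\Omega$, whatever these slots contain.*

1. *All but at most $n_1$ sites are usable.*
2. *If $s$ is usable, then $s$ and $s+H$ are good, and $u_*$ is a gate for $s+H$.*
3. *At every site, $\|p(s-m)Z\|_0$ and $\|p_sZ\|_0$ are at most $H^{\theta+1}$.*

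*The probability of $\Omega^c$ is at most ${\rm e}^{-n_1/H}$ in Model I, and at most $T\exp(-H^{0.05})$ in Model II. Moreover, all usable sites satisfy*
$$\|(p(s-m)-p_s)ZV_s\|_H\le K^{-5}N_s. \tag{5.6}$$
*In Model I this holds on $\Omega$. In Model II it holds on $\Omega$ outside an event of probability at most $2/T$.*

*Proof.* Cut time into *cells* $(jH,(j+1)H]$. The *body* of a cell consists of its first $H-m$ times. Call a cell *regular* if its body contains a mixing interval and the letters of every subinterval of the body have sum at most $H^{0.6}$ in modulus.

The second requirement fails with probability at most $2H^2\exp(-H^{0.2}/2)$, by Hoeffding's inequality. For the first, Lemma 1 gives $\mathbb E\|(\delta_x-\delta_y)\Gamma_u\|\le CH^{-0.2}$ for each of the $O(\ln^2H)$ relevant pairs of states. So each of at least $H^{0.1}-2$ disjoint intervals in the body is mixing with probability at least $\frac12$. Cells are therefore irregular independently, each with probability at most $\exp(-H^{0.05})$.

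• **Model I.** Let $T_0$ be the least multiple of $H$ exceeding $8Kt$, and let $n_0=\lceil n_1/H\rceil$. Let $\Omega$ be the event that fewer than $n_0$ cells in $(-T_0,0]$ are irregular, and that
$$|\varepsilon(-T_0-k+1)+\cdots+\varepsilon(-T_0)|\le H^{-1}T_0^{1/4}(k+T_0)^{3/4}\qquad(k\ge1). \tag{5.7}$$
Union bounds and Hoeffding's inequality give
$$\mathbb P(\Omega^c)\le\bigl(T{\rm e}^{-H^{0.05}}\bigr)^{n_0}+2\sum_{k\ge1}\exp\Bigl(-\frac{\sqrt{T_0(k+T_0)}}{2H^2}\Bigr)\le{\rm e}^{-n_1/H}.$$

Consider runs of consecutive cells inside $(-T_0,0]$. Call a cell *clean* if every run ending with it has a proportion at most $H^{-0.4}$ of irregular cells. A clean cell is itself regular. The start $u$ of a mixing interval in its body is a gate for every $s\in[-T_0,u]$, because the sum in (5.1) is at most $(k/H+2)(2H^{0.6}+m)$.

Call a site $s$ usable if the cell ending at $s$ is clean and every run starting at $s$ has a proportion at most $1/10$ of unclean cells. A finite union of intervals can be covered by a subfamily with overlap at most two. Applying this twice, we find at most $2H^{0.4}n_0$ unclean cells and at most $42H^{0.4}n_0\le n_1$ unusable sites. This proves (1).

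Let $s$ be usable, $s'\in\{s,s+H\}$ and $100H\le\ell\le-s'$. The whole cells in $(s'+\ell/2,s'+\ell]$ make up more than a tenth of a run starting at $s$, so one of them is clean. Thus $s'$ is good. There is also a clean cell in $(-t/H,0]$, which supplies $u_*$. This proves (2). Property (3) follows at once from (4.2).

For (5.6), take a gate $u$ in the body of the cell ending at $s$. By (5.7), the sum in (5.1) is at most $CH^{-0.4}(T_0/k)^{1/4}k$ for $k>u+T_0$. The additional terms in Lemma 2 therefore form a geometric series with sum $O(H^{-0.4c_0})$, and the proof of (5.2) works uniformly as the starting time tends to $-\infty$. Hence both $p(u)\Gamma_u$ and $\pi U(s-S/2,u)\Gamma_u$ are within $H^{-c_1}$ of $\pi\Gamma_u$. So $\|p(s-m)-p_s\|\le2H^{-c_1}\le K^{-5}$, which implies (5.6).

• **Model II.** Let $\Omega$ be the event that every cell in $(-T,0]$ is regular. On $\Omega$, the start of any mixing interval in these cells is a gate for all earlier times in $[-T,0]$. Every such time is good, so (1) and (2) hold with all sites usable. For $s'\ge-T$,
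$$\pi U(s',s-m)-\pi=\sum_{s'<u\le s-m}\varepsilon(u)\,\pi BU(u,s-m). \tag{5.8}$$
When $u$ is good, (5.4) gives
$$\sum_x|\pi BU(u,s-m)(x)|\,\tau(x)^{a-1}\le\frac{CH^\theta}{s-u}. \tag{5.9}$$
Summing over $u$ and using (4.3) proves (3).

The difference $p(s-m)-p_s$ is the part of the sum (5.8) with $-T<u\le s-S/2$. Drop the terms for which $u$ is not good, which changes nothing on $\Omega$. Read in decreasing order of $u$, the remaining terms are martingale differences. By (5.9) and Azuma's inequality, for each $x$ the bound
$$\tau(x)^{a-1}|(p(s-m)-p_s)(x)|\le H^{\theta+1}S^{-1/2}$$
fails on $\Omega$ with probability at most $2{\rm e}^{-cH^2}$.

Both measures have mean $\pi$. The sum of the left-hand side over $\tau(x)>R$ thus has mean at most $CR^{a-\theta}$. Choose $R$ to be a power of $H$ so large that this sum exceeds $1/S$ with probability at most $T^{-2}$. Only $O(\ln H)$ states remain. After a union bound over the sites, we have on $\Omega$, outside an event of probability $2/T$,
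$$\|(p(s-m)-p_s)B\|_0\le H^{\theta+2}S^{-1/2}.$$
By (3.1), the left-hand side of (5.6) is then at most $CH^{2\theta+2}S^{-1/2}\le K^{-5}$. ∎

## 6. Distribution of the fluctuations

### 6.1. Freezing most of the signal

**Lemma 7.** *Let $\eta_s$ be finitely many independent unbiased signs, and let $F=\sum_JF_J\prod_{s\in J}\eta_s$ be real. If $|\omega F_{\{s\}}|\le1/2$ for all $s$, then*
$$|\mathbb E\,{\rm e}^{{\rm i}\omega F}|\le\exp\Bigl(-\frac{\omega^2}2\sum_sF_{\{s\}}^2+|\omega|\sum_{|J|\ge2}|F_J|\Bigr).$$

*Proof.* Write $F=F_\emptyset+F'+F''$, where $F'$ is the linear part. Expand ${\rm e}^{{\rm i}\omega F''}$ into monomials in the $\eta_s$. The moduli of the coefficients sum to at most $\exp(|\omega|\sum_{|J|\ge2}|F_J|)$.

The mean of ${\rm e}^{{\rm i}\omega F'}$ times any monomial is a product over $s$ of factors $\cos(\omega F_{\{s\}})$ or ${\rm i}\sin(\omega F_{\{s\}})$. Each factor has modulus at most $\cos(\omega F_{\{s\}})\le\exp(-\omega^2F_{\{s\}}^2/2)$. ∎

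Work on $\Omega$. Call a usable site *free* if its slot contains a word of an admissible pair. Let the sign $\eta_s$ record which member of that pair it is, and call all the remaining information *frozen*. Given the frozen information, the $\eta_s$ are independent and unbiased. The matrix of a free slot is $\frac12(M_w+M_{w'})+\eta_sZ$, and $D$ is a function $F$ as in Lemma 7.

For $J=\{s_1<\cdots<s_k\}$, the coefficient $F_J$ is the average, over the other signs, of
$$p(s_1-m)\,Z\,U(s_1,s_2-m)\,Z\cdots Z\,U(s_k,0)\,\sigma ,$$
where each $Z$ belongs to the pair at its own site. Lemma 6, (4.3), (5.4) and (3.6) give
$$|F_J|\le H^{2\theta+2}t^{-\theta}\prod_{i<k}\frac{CH^\theta}{s_{i+1}-s_i}. \tag{6.1}$$
Gaps are multiples of $S$. Summing one factor of the product over all possible gaps therefore gives at most $\lambda=H^{\theta+1}/S$. For every free site $s$, it follows that
$$\sum_{J\ni s,\ |J|\ge2}|F_J|\le H^{2\theta+2}t^{-\theta}\bigl[(1-\lambda)^{-2}-1\bigr]\le\frac{H^{3\theta+4}t^{-\theta}}S. \tag{6.2}$$

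### 6.2. Many sites have an appreciable effect

We now show that
$$\sum_sF_{\{s\}}^2\ge\frac{n_1t^{-2\theta}}H \tag{6.3}$$
outside the exceptional events of Lemma 6 and a further event of probability at most $t{\rm e}^{-n_1/2}$.

Fix a deterministic time $u\in[-t/H,0]$, and condition only on the letters after $u$. This fixes $v=U(u,0)\sigma$ and the interval $\mathcal I$ of Lemma 4. At least $t/(2K^3S)$ sites satisfy $u-s\in\mathcal I$. For each of them take the pair provided by Lemma 4 for $\ell=u-s$, and put
$$Y_s=p_sZV_sP^{u-s-H}v,\qquad X_s=t^\theta|Y_s|-K^{-3}N_s .$$
These variables depend only on the letters in $(s-S/2,s+H]$ outside the slot of $s$. Since $\mathbb EY_s=\pi ZP^{u-s}v$ and $\mathbb EN_s\le C$, we have $\mathbb EX_s\ge K^{-2}/2$.

Lemma 1 and (3.1) give $X_s\le CKH^\theta\|p_sZ\|_0$. In Model I this is always at most $H^{2\theta+2}$. In Model II the same bound holds except with probability $T\exp(-H^{0.05})$, by Lemma 6 and the independence of $p_s$ from the letters after $u$. The exception contributes negligibly to the mean, because $\|p_sZ\|_0\le CS^\theta$ always, by (3.1) and (4.3). In both models, therefore,
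$$\mathbb P(X_s\ge K^{-2}/4)\ge\tfrac15K^{-2}H^{-2\theta-2}.$$

Call $s$ a *success* if $X_s\ge K^{-2}/4$ and its slot holds a word of the chosen pair. Successes are independent, and each has probability at least $H^{-2\theta-3}$. Their expected number is at least $4n_1$. By Chernoff's bound there are at least $2n_1$ of them, except with probability ${\rm e}^{-n_1/2}$.

A union bound makes this true for all $u$ at once, and so for $u=u_*$. On $\Omega$, at least $n_1$ of these successes are usable, hence free. At such a site, half the difference between the values of $D$ at $\eta_s=\pm1$ is
$$\partial_sD=p(s-m)ZV_s\,U(s+H,u_*)\,v .$$
The function $v$ is $\Gamma_{u_*}$ applied to a function of norm at most one. We may thus use (5.3) at time $s+H$ to replace $U(s+H,u_*)$ by a power of $P$. We then use (5.6) and Lemma 1 to replace $p(s-m)$ by $p_s$. The result is
$$|\partial_sD-Y_s|\le CK^{-5}t^{-a}N_s\le K^{-3}t^{-\theta}N_s .$$
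Hence $|\partial_sD|\ge t^{-\theta}X_s\ge K^{-2}t^{-\theta}/4$.

The difference $|\partial_sD-F_{\{s\}}|$ is bounded by (6.2). So $|F_{\{s\}}|\ge K^{-2}t^{-\theta}/5$ at $n_1$ sites or more, which proves (6.3).

### 6.3. Decay of the characteristic function

For every sufficiently large $|\omega|$ there is an integer $H$ with
$$t^\theta H^{-2\theta-3}\le|\omega|\le2t^\theta H^{-2\theta-3}.$$
By (6.1), $|\omega F_{\{s\}}|\le2/H$. The event that both $\Omega$ and (6.3) hold is determined by the frozen information. On this event, Lemma 7, (6.2) and (6.3) bound the modulus of the conditional characteristic function by
$$\exp\Bigl(-\frac{tH^{-6\theta-11}}{2S}+\frac{2tH^{\theta+2}}{S^2}\Bigr)\le\exp\bigl(-H^{A-13\theta-28}\bigr).$$

• **Model I.** Adding the exceptional probabilities gives
$$|\mathbb E\,{\rm e}^{{\rm i}\omega D}|\le\exp\bigl(-H^{A-13\theta-29}\bigr).$$
Since $|\omega|\le H^{A\theta}$ and $A$ is arbitrarily large, (2.2) follows. Fourier inversion gives a density $\rho$ such that, for every $\kappa>\theta$,
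$$\sup|\rho^{(k)}|\le C\int|\omega|^k{\rm e}^{-|\omega|^{1/\kappa}}{\rm d}\omega\le C^{k+1}(k!)^\kappa .$$

• **Model II.** We add the exceptional probabilities and the error (3.5). The characteristic function of the stationary polarisation then satisfies
$$|\mathbb E\,{\rm e}^{{\rm i}\omega D}|\le CT^{-1}+C|\omega|T^{1-a}.$$
Here $A$ and $a$ are fixed, while $T=H^{A'}$ with $A'$ arbitrary. The decay is thus faster than any power of $|\omega|$, and there is a $C^\infty$ density $\rho$.

### 6.4. Behaviour near full polarisation

The remaining argument applies to both models. Condition on the last $k$ pulses being potentiating, an event of probability $2^{-k}$. During these pulses the $+$ column is absorbing. A synapse starting from $(-,n)$ flips with probability at least $\beta_n$ at each step until it has flipped. The conditional mean of $1-D$ is therefore at most
$$2\sum_n\pi(-,n)(1-\beta_n)^k\le Ck^{1-\theta}.$$
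Choose $k$ so that this is at most $\Delta/2$. Markov's inequality gives
$$\mathbb P(D\ge1-\Delta)\ge\exp\bigl(-C\Delta^{-1/(\theta-1)}\bigr)\qquad(0<\Delta<1). \tag{6.4}$$

Suppose now that $\rho\in G^\kappa$ with $\kappa>1$. All derivatives of $\rho$ vanish at $1$, so Taylor's formula gives $\rho(1-\Delta)\le C^{k+1}(k!)^{\kappa-1}\Delta^k$ for every $k$. Optimising over $k$ and integrating, we get
$$\mathbb P(D\ge1-\Delta)\le C\exp\bigl(-c\Delta^{-1/(\kappa-1)}\bigr). \tag{6.5}$$
Comparison with (6.4) forces $\kappa\ge\theta$. In Model I, (6.5) holds for every $\kappa>\theta$, and together with (6.4) it yields (2.3). This completes the proofs of Theorems 1 and 2. ∎

## 7. Discussion

In Model I, the forgetting exponent is determined by the distribution of the polarisation at a single instant, without any memory being stored or recalled. It appears both in the growth of the derivatives of the density and in the essential singularity at $D=\pm1$. The rates $\alpha,\beta,\gamma$ enter only through $\theta$, and there are no exceptional arithmetic values.

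Infinite depth is essential. Suppose the synapse is cut off at level $N$, by setting $\gamma_N=0$. Then $k$ potentiating pulses give $1-D\le2(1-\beta_N)^k$, so $\mathbb P(D\ge1-\Delta)$ is bounded below by a power of $\Delta$. No such truncation has a $C^\infty$ density on $\mathbb R$. Our constants are not uniform in the parameters, so the smoothing may act only on very fine scales when $\xi_{\rm s}$ is small.

Two points are left open. We have not decided whether the density of Model I belongs to the borderline class $G^\theta$. Nor have we determined the Gevrey index of Model II. Lemma 3 relies on reinjection to the top level, and on an odd harmonic function growing as $\tau^\theta$. In Model II the corresponding function grows as $\tau^\Theta$, where $\Theta>\theta$ solves $\chi(\Theta)=2\beta$. This is the non-universal transient exponent of [2], and it would be interesting to know whether it also leaves a mark on the stationary distribution.

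## Appendix A. Relaxation and averaging

### Proof of Lemma 1

We use the polynomial drift method [9, 10]. Run two synapses with the same random input. Let them move independently, given the input, until they meet, and together afterwards. Averaged over the input, the pair $(x_k,y_k)$ is a Markov chain whose two components each follow $P$.

From any starting point the synapses meet with positive probability. Indeed, potentiating pulses can bring both into the $+$ column, and then lower the shallower one while the deeper one waits.

The function $\chi$ is strictly convex, with $\chi(0)\le0=\chi(\theta)$. Hence $\chi(a)<0$. A direct computation gives
$$P\tau^a=\tau^a+\tfrac12\chi(a)\tau^{a-1}+O(1).$$
Choose a finite set $\mathcal F$ of pairs of distinct states outside which the $O(1)$ terms for the two synapses are at most half of their total negative drift. Let $g(x,y)$ be the expected number of visits to $\mathcal F$ before meeting. It is bounded, and its drift is $-\mathbf 1_{\mathcal F}$.

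Put $W=\tau(x)^a+\tau(y)^a+C'g(x,y)$ off the diagonal, and $W=0$ on it. Off the diagonal, $W$ is comparable to $\tau(x)^a+\tau(y)^a$. For $C'$ large and some $c\in(0,1)$,
$$\mathbb E[W_{k+1}\mid x_k,y_k]\le W_k-cW_k^{1-1/a}.$$
For $d\ge0$, the map $W\mapsto(W^{1/a}+d)^a$ is increasing and concave. Also $(W-cW^{1-1/a})^{1/a}\le W^{1/a}-c/a$ for $W\ge1$. By Jensen's inequality, the process $(W_k^{1/a}+ck/a)^a$, stopped at the meeting time, is a supermartingale. The coupling inequality now gives
$$\mathbb E\|(\delta_x-\delta_y)U(0,k)\|_k\le\mathbb E\bigl[(k+\tau(x_k))^a+(k+\tau(y_k))^a;\ x_k\ne y_k\bigr]\le C\bigl(\tau(x)^a+\tau(y)^a\bigr).$$
Writing $\nu=\sum_x\nu(x)(\delta_x-\delta_{(+,0)})$ proves the second inequality of the lemma. The first follows from $\mathbb EU(0,k)=P^k$. ∎

### Proof of Lemma 2

In this proof we take $a=(1+\theta)/2$. Number the letters of $w$ backwards as $e_1,\dots,e_\ell$. For $\|f\|\le1$, telescoping gives
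$$(M_w-P^\ell)f=\sum_{k=1}^\ell e_k\phi_k,\qquad\phi_k=M_{e_\ell}\cdots M_{e_{k+1}}BP^{k-1}f .$$
By (3.3), $\|\phi_k\|\le C/k$. For $1\le j\le k$ and $k+j\le\ell$,
$$\|\phi_k-\phi_{k+j}\|\le\|(M_{e_{k+j}}\cdots M_{e_{k+1}}-I)BP^{k-1}f\|+\|BP^{k-1}(I-P^j)f\| .$$
Bound the first term by (3.2) and (3.3), with $R=\sqrt{jk}$. The second is at most $Cj/k^2$, by splitting $P^{k-1}$ into halves and using (3.3) twice. Thus
$$\|\phi_k-\phi_{k+j}\|\le\frac Ck\Bigl(\frac jk\Bigr)^{2c_0}.$$

Consider the terms with $2^i\le k<2^{i+1}$. Their sum vanishes if $b_i=0$, and is $O(1)$ in any case. So suppose $0<b_i<1$. Cut the range into $O(b_i^{-1/2})$ intervals of at most $\lceil2^ib_i^{1/2}\rceil$ integers each, and on each interval replace $\phi_k$ by its first value. The total error is $O(b_i^{c_0})$.

The letters of each interval have sum at most $2^{i+1}b_i$ in modulus. What remains is therefore $O(b_i^{1/2})$. Summing over $i$ proves the lemma. ∎

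## Appendix B. Construction of the two words

This appendix proves Lemma 3 and concerns Model I only. The words are built from the Thue–Morse sequence, whose cancellation properties go back to Prouhet (see [11]). A similar recursive cancellation underlies concatenated dynamical decoupling [12]. The main task is to show that the cancellation does not also destroy $\pi Zh$.

### Cancellation at large depth

Write $M_\pm=I+L_\pm$. Define
$$z_1=+,\qquad z_1'=-,\qquad z_{k+1}=z_kz_k',\qquad z_{k+1}'=z_k'z_k .$$
Then
$$M_{z_{k+1}}-M_{z_{k+1}'}=[M_{z_k}-M_{z_k'},\,M_{z_k'}-I].$$
By induction, $M_{z_k}-M_{z_k'}$ is a non-commutative polynomial in $L_\pm$ with no terms of degree below $k$. The same is true after multiplication on either side by the matrix of any word.

The matrix of moduli of $L_\pm$ maps $\tau^r$ to a function bounded by $C\tau^{\max(r,0)-1}$. Fix $k\ge\theta+2$ and write $z=z_k$, $z'=z_k'$. The first part of (4.2) then holds for
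$$w=w_0zw_1,\qquad w'=w_0z'w_1,$$
whatever the fixed words $w_0,w_1$. It remains to choose these words.

### Choice of $w_1$

Call $f$ a *power sum* if, on each column and for large $n$, it is a finite linear combination of real powers of $\tau$. The function $h$ is a power sum, and $L_\pm$ preserve the class. Indeed, on the $+$ column, $L_\pm$ turns $\tau^r$ into $\lambda_\pm(r)\tau^{r-1}$, where
$$\lambda_+(r)=\gamma(q^{-r}-1),\qquad\lambda_-(r)=\frac\alpha q(q^r-1)-\beta .$$
In addition, $L_-$ produces the term $\beta f(-,0)\tau^{-1}$. The $-$ column is symmetric.

Suppose that the lowest power of $f$ on the $+$ column is $\tau^r$, with $r<0$ and coefficient one. Let $j$ be the length of $z$. The extra terms in $\tau^{-1}$ never contribute to the lowest power. So the coefficient of $\tau^{r-j}$ in $M_zf$ is
$$\Lambda_z(r)=\prod_{i=1}^j\lambda_{z(i)}(r-j+i),$$
and similarly for $z'$. Both products are Laurent polynomials in $q^r$.

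These polynomials differ, as we see by evaluating them at $r=j-1$. The word $z$ begins with $+$ and $\lambda_+(0)=0$, so $\Lambda_z(j-1)=0$. The word $z'$ begins with $-$, while $\lambda_-(0)=-\beta$ and neither of $\lambda_\pm$ vanishes at a positive argument. So $\Lambda_{z'}(j-1)\ne0$. Consequently $\Lambda_z(r)\ne\Lambda_{z'}(r)$ for all sufficiently negative $r$.

We next need a function $f_0$ whose lowest power on the $+$ column is negative.

- If $\alpha>0$, take $f_0=h$. Its lowest power is $\tau^{\theta'}$.
- If $\alpha=0$, then $L_+h=\beta\tau^{\theta-1}$ on both columns. Take $f_0=M_-M_+h=h+L_-L_+h$. On the $+$ column it equals $h+\beta^2(\tau^{-1}-\tau^{\theta-2})$, with lowest power $\tau^{-1}$.

Each application of $M_+$ lowers the lowest power by one, because $\lambda_+(r)\ne0$ for $r<0$. After sufficiently many applications, we obtain a non-empty word $w_1$ such that
$$f=(M_z-M_{z'})M_{w_1}h$$
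is not identically zero on the $+$ column.

### Choice of $w_0$

Let $\mathcal V$ be the set of functions $M_{w_0}f$, as $w_0$ ranges over all words in the letters $\pm$. Suppose, for a contradiction, that $\pi g=0$ for every $g\in\mathcal V$. Each such $g$ is a power sum and is $O(1/\tau)$. Hence the limits $g_\pm=\lim_n\tau g(\pm,n)$ exist.

Apply potentiating pulses for ever, starting from $\pi$, and let $\mu=\sum_{i\ge0}\pi M_+^i$ be the occupation measure. The synapse flips at most once, and visits each level of the $+$ column at most once. Therefore
$$\sum_n\beta_n\,\mu(-,n)\le1,\qquad\frac{\pi(+,0)}{\gamma_n}\le\mu(+,n)\le\frac1{\gamma_n}.$$
If $g_+\ne0$, exactly one of the positive and negative parts of $g$ has infinite $\mu$-integral. The series $\sum_i\pi M_+^ig$ then diverges, although all its terms vanish. So $g_+=0$, and by symmetry $g_-=0$, for every $g\in\mathcal V$.

The transition rules give $(M_+g)_-=g_-+\beta g(+,0)$. Hence $g(+,0)=0$ for every $g\in\mathcal V$. Apply this to $g=M_+^if$ for $i=0,1,2,\dots$. The value $M_+^if(+,0)$ is a linear combination of $f(+,0),\dots,f(+,i)$, in which the last coefficient is $\gamma_0\cdots\gamma_{i-1}>0$. By induction $f$ vanishes on the $+$ column, contrary to the choice of $w_1$.

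Some word $w_0$ therefore satisfies $2\pi Zh=\pi M_{w_0}f\ne0$. ∎
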